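# Private Recommendation from Implicit Feedback Under Distribution Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recommendation from implicit feedback under user-level differential privacy. The data is a bipartite graph recording which of $m$ items each of $n$ users interacted with, and every user wants to learn her own interaction probabilities. These form an unknown matrix of rank $r$. We assume nothing about its incoherence, its conditioning, the popularity of items or the activity of users.

We give a polynomial-time algorithm whose $\ell_1$ error adapts to the skew of this matrix. A lower bound matches it, up to logarithmic factors, for every combination of an item popularity profile and a user activity profile. In particular, with $k$ interactions per user, the minimax error per interaction is
$$\tilde\Theta\Big(\min\Big\{1,\ \sqrt{\tfrac rk}+\sqrt{\tfrac{rm}{nk}}+\tfrac{rm}{\epsilon n\sqrt k}\Big\}\Big).$$

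The main tool is a private substitute for the truncated SVD. It needs no eigengap and no distributional assumption, and its cost of privacy scales with the noise rather than with the signal.

## 1 Introduction

A recommender system often sees no ratings. It only knows which movies a user watched or which songs she played, and this list is itself the sensitive information. User-level differential privacy (DP) asks that the whole list be protected.

Krichene et al. (2023) analyzed user-level DP for $m$ convex tasks coupled through a task-user graph $\Omega\subseteq[m]\times[n]$. They showed how a user's privacy budget should be divided when task sizes are skewed. Their choice of weights assumes that each task draws its users uniformly at random, in which case $\Omega$ says nothing about anyone's taste. Yet two of their three real-data benchmarks are scored by recall, which measures how well further edges of $\Omega$ are predicted. They also leave heterogeneous users, and budget allocation on a general private graph, as open directions.

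We treat the case in which the graph is the signal. Each pair $(i,j)$ belongs to $\Omega$ independently with probability $M_{ij}$, where $M\in[0,1]^{m\times n}$ is unknown and has rank at most $r$. This covers bipartite block models with mixed memberships and arbitrary degree corrections. The uniform model corresponds to $M_{ij}=n_i/n$. User $j$ receives an estimate of column $j$, and the loss is
$$\|\hat M-M\|_1=\sum_{i,j}|\hat M_{ij}-M_{ij}|. \tag{1}$$
This loss controls recall. If each user is shown her best list according to $\hat M$, of any length, then the expected number of hits on a fresh draw of the graph is within (1) of what an oracle knowing $M$ achieves.

There are two difficulties. The problem is not convex, and the signal can be far too weak to survive a perturbation of the item covariance matrix. Moreover, the right division of the budget depends on which users interact with which items, and that is what must be hidden. We resolve both at a polylogarithmic cost.

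### 1.1 Contributions

1. We give a private algorithm for denoising a low-rank matrix (Theorem 3.6). For an arbitrary rank-$r$ signal in $\mathbb R^d$ and arbitrary noise vectors of norm at most $B$, privacy adds $\tilde O(Br\sqrt d/\epsilon)$ to the total error of all users. An application to topic models follows (Corollary 3.7).
2. We combine it with a private budget allocation that works on any graph. The resulting error bound holds for every $M$, requires no side information other than $r$, and tolerates misspecification of the rank (Theorem 4.2).
3. We prove a lower bound for all jointly private algorithms (Theorem 4.3). Together the bounds determine the minimax error under arbitrary skew of both items and users (Corollary 4.4).

### 1.2 Related Work

Private recommendation goes back to McSherry and Mironov (2009). The guarantees of Jain et al. (2018) and Chien et al. (2021) concern explicit ratings on a uniformly random graph. The former needs about $m^{5/4}$ users with $\sqrt m$ ratings each. The latter assumes incoherence, and its relative error is of order $r^2m^{3/2}/(\epsilon n\sqrt k)$ times powers of the coherence and the condition number. Neither treats the graph as the estimand, and we know of no earlier minimax result for our problem under privacy.

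Without privacy, Jain and Orlitsky (2020) learn low-rank probability matrices in $\ell_1$ with nearly optimal sample size. With user-level privacy, the analogue of rank one is learning a single distribution shared by all users (Liu et al., 2020; Kamath et al., 2026).

Private PCA is the natural tool, but existing bounds do not suffice. Covariance perturbation (Dwork et al., 2014) adds noise of spectral norm about $k\sqrt m/\epsilon$ to a signal that may be of order $nk^2/m$. Its analysis therefore needs $m^{3/2}/(\epsilon k)$ users at constant rank, which is $\sqrt{m/k}$ times the optimum. Sharper results use coherence, eigengaps or distributional assumptions (Hardt and Price, 2014; Singhal and Steinke, 2021; Liu et al., 2022; d'Orsi and Novikov, 2025).

Several of our ingredients have precedents. McCoy and Tropp (2011) study a semidefinite relaxation of $\ell_1$-PCA. Kothari et al. (2022) obtain privacy by regularizing a convex relaxation, and Alabi et al. (2023) release a stable covariance through Gaussian samples. Our deflation argument resembles the weak greedy analysis of Binev et al. (2011). Swanberg et al. (2023) free up budget by repeatedly removing popular items. The lower bound is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015) in the score form of Cai et al. (2023).

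## 2 Preliminaries

### 2.1 Notation

Matrices have one column $X_j$ per user. We write $X(I,J)=\sum_{i\in I,j\in J}X_{ij}$, and $X\circ Y$ for the entrywise product. The adjacency matrix of $\Omega$ is $A$. The norm $\|\cdot\|$ is Euclidean, $\mathrm{clip}(\cdot,B)$ is the projection on the ball of radius $B$, and $\Pi_U^\perp$ is the projection on the orthogonal complement of a subspace $U$. We measure noise by
$$\nu(X)=\max_{\|v\|\le1}\sum_j|\langle X_j,v\rangle|=\max_{t\in\{\pm1\}^n}\|Xt\|.$$
This is at most $\sqrt n$ times the spectral norm.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, $1\le r\le\min(m,n)$ and $L=\lceil\log_2(2mn)\rceil$. The notations $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in the dimensions and in $1/\delta$. Running times refer to real arithmetic.

### 2.2 User-Level Differential Privacy

Two data sets are neighbors if they differ in the data of one user, which may be empty.

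**Definition 2.1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in O)\le e^\epsilon\Pr(\mathcal A(D')\in O)+\delta$ for all neighbors $D,D'$ and all events $O$. An algorithm with one output per user is *jointly* DP (Kearns et al., 2014) if this inequality holds for the outputs of the users other than the one whose data differs.

Our algorithms work in the *billboard* model (Hsu et al., 2014). They publish a DP transcript, and each user computes her estimate from the transcript and her own data. This implies joint DP. We use two standard facts (Dwork and Roth, 2014).

- **Gaussian mechanism.** The laws $\mathcal N(u,\sigma^2I)$ and $\mathcal N(u',\sigma^2I)$ satisfy the $(\epsilon,\delta)$ inequality if $\|u-u'\|\le\sigma\epsilon/\sqrt{2\log(2/\delta)}$.
- **Composition.** A sequence of $N$ adaptively chosen $(\epsilon_0,\delta_0)$-DP mechanisms is $(N\epsilon_0,N\delta_0)$-DP. It is also $(\epsilon,\delta)$-DP if $\epsilon_0=\epsilon/\sqrt{8N\log(2/\delta)}$ and $\delta_0=\delta/(2N)$.

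## 3 Private Denoising via Entropy Regularization

We first set the graph aside. Each user holds a noisy copy of a vector from an unknown $r$-dimensional subspace, and wants the noise removed. We build a public subspace one direction at a time. All proofs are in Appendix A.

### 3.1 Finding One Direction

We look for a direction $v$ with a large value of $\sum_j|\langle x_j,v\rangle|$. Unlike the variance, this objective is linear in the strength of a weak signal. We relax it to a concave problem over $\mathcal K=\{K\succeq I/d:\operatorname{tr}K=2\}$ and add the von Neumann entropy:
$$\Psi(K)=\sum_{j=1}^n\sqrt{x_j^\top Kx_j}-\gamma\operatorname{tr}(K\log K). \tag{2}$$
A user's term is concave in $K$ and Lipschitz in $K^{1/2}$. The entropy supplies curvature in this same square-root metric, with no loss in the dimension.

**Lemma 3.1 (Stability).** Let all $x_j$ lie in the unit ball. If $K$ and $K'$ maximize (2) over $\mathcal K$ on neighboring inputs, each to within $1/\gamma$, then $\|K^{1/2}-K'^{1/2}\|_F\le3/\gamma$.

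> **Algorithm 1: Private direction**
>
> **Inputs:** $x_1,\dots,x_n$ in the unit ball of $\mathbb R^d$; parameters $\epsilon_0,\delta_0\in(0,1)$.
>
> 1. Set $\gamma=12\sqrt d\log(4/\delta_0)/\epsilon_0$.
> 2. With a deterministic solver, find $K\in\mathcal K$ maximizing (2) to within $1/\gamma$.
> 3. Return $g=K^{1/2}z+z'/\sqrt d$, where $z,z'\sim\mathcal N(0,I)$ are independent.

Step 2 is a smooth concave maximization to inverse polynomial accuracy, so it takes polynomial time.

**Theorem 3.2 (Privacy guarantee of Algorithm 1).** Algorithm 1 is $(\epsilon_0,\delta_0)$-DP.

**Theorem 3.3 (Utility guarantee of Algorithm 1).** Let $X$ have columns $x_j$. With probability at least $1/10$,
$$\sum_j|\langle x_j,g\rangle|\ \ge\ \frac{\|g\|}{21}\big(\nu(X)-2\gamma\log d-1\big).$$

### 3.2 Low-Rank Denoising

A constant-factor direction is enough, because $O(r)$ such directions halve the remaining signal. The weights below bound each user's sensitivity. They grow as her residual shrinks.

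> **Algorithm 2: Private denoising**
>
> **Inputs:** $a_1,\dots,a_n\in\mathbb R^d$; rank $r$; bounds $B,\Gamma>0$; parameters $\epsilon,\delta$.
>
> 1. Set $Q=\lceil\log_2(1+\Gamma/B)\rceil$, $T=C_0r\lceil\log_2(2n)\rceil$ for an absolute constant $C_0$, and $U=\{0\}$.
> 2. Set $\epsilon_0=\epsilon/\sqrt{8QT\log(2/\delta)}$ and $\delta_0=\delta/(2QT)$.
> 3. For each of $Q$ phases:
>    - User $j$ sets $w_j=\min\{1,B/\|\Pi_U^\perp a_j\|\}$.
>    - Repeat $T$ times: run Algorithm 1 on $x_j=w_j\Pi_U^\perp a_j/B$, publish $g$, and replace $U$ by $\operatorname{span}(U,g)$.
> 4. User $j$ outputs $\hat P_j=a_j-\mathrm{clip}(\Pi_U^\perp a_j,B)$.

**Theorem 3.4 (Privacy guarantee of Algorithm 2).** The transcript is $(\epsilon,\delta)$-DP, with no condition on the vectors $a_j$.

**Assumption 3.5.** We have $a_j=P_j+E_j$, where $\operatorname{rank}P\le r$, $\|P_j\|\le\Gamma$ and $\|E_j\|\le B$ for all $j$.

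**Theorem 3.6 (Utility guarantee of Algorithm 2).** Under Assumption 3.5,
$$\mathbb E\sum_j\|\hat P_j-P_j\|=\tilde O\Big(\sqrt r\,\nu(E)+\frac{Br\sqrt d}{\epsilon}\Big),$$
where $\tilde O$ also hides a polynomial in $\log(2+\Gamma/B)$.

The matrices $P$ and $E$ are arbitrary, and the size of the signal enters only through a logarithm. This matters when a user can interact with the same item many times, as in a topic model.

**Corollary 3.7 (Topic models).** Let user $j$ hold $k$ independent draws from a distribution $p_j$ on $[m]$, where the $p_j$ span at most $r$ dimensions. Suppose a public distribution $q$ satisfies $\frac1n\sum_jp_j\le2q$. Then a polynomial-time $(\epsilon,\delta)$-DP billboard algorithm achieves
$$\frac1n\sum_j\mathbb E\|\hat p_j-p_j\|_1=\tilde O\Big(\sqrt{\frac rk}+\sqrt{\frac{rm}{nk}}+\frac{rm}{\epsilon n\sqrt k}\Big),$$
where $\tilde O$ also hides powers of $\log k$.

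No anchor words or prior on topic proportions are needed. For $r=1$, the last two terms are the rate of Liu et al. (2020).

## 4 Optimal Rates Under Distribution Skew

We return to the graph, with no public information about popularity. Let $M$ have row sums $n_i$ and column sums $k_j$, and let $\phi(x)=\min\{x,\sqrt{rx}\}$. The statistical cost is
$$S(M)=\sum_i\phi(n_i)+\sum_j\phi(k_j).$$
For a nonempty set of users $J$ and a cap $b>0$, let $N_M(J,b)=\sum_i\min\{M(i,J),b\}$. This counts the expected interactions of $J$, keeping at most $b$ per item. The cost of privacy is
$$H(M)=\sup_{J,b}\ N_M(J,b)\cdot\min\Big\{1,\ \frac{r}{\epsilon b}\sqrt{\frac{N_M(J,b)}{|J|}}\Big\}. \tag{3}$$
Thus $H$ is large when some group of users has many interactions each with items that are rare within the group. Both $S$ and $H$ are nondecreasing in the entries of $M$.

Algorithm 3 first splits the catalog into groups, each with a cap on the number of interactions a user may contribute. It then cuts each group into nearly regular blocks and denoises them.

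Each subroutine call gets the budget $(\epsilon',\delta')=(\epsilon/N_0,\delta/N_0)$, where $N_0=36(L+1)^4$. The subroutine $\mathrm{Count}(I,J,k)$ publishes $\hat c_i=A(i,J)+\mathcal N(0,s^2k)$ for $i\in I$. We set
$$s=\frac{2\sqrt{\log(2/\delta')}}{\epsilon'},\qquad\tau=2s\sqrt{2\log(2m^2nN_0)},\qquad b_k=r\tau\sqrt k.$$
Note that $1\le\epsilon\tau=\tilde O(1)$. Sets of users are never published.

> **Algorithm 3: Private recommendation from implicit feedback**
>
> **Inputs:** graph $\Omega$; rank $r$; parameters $\epsilon,\delta$.
>
> *Budget allocation.* Start with $R=[m]$ and all users active. For $k=2^L,2^{L-1},\dots,1$:
>
> 1. Repeat $12L$ times:
>    - Let $J$ be the active users with $k/2<A(R,j)\le k$. Run $\mathrm{Count}(R,J,k)$.
>    - Sort $D=\{i\in R:\hat c_i\ge b_k\}$ by decreasing $\hat c_i$. Let $G$ be the shortest prefix holding at least half of $\sum_{i\in D}\hat c_i$.
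>    - Record $G$ as a group with cap $k_G=k$, and remove it from $R$.
> 2. Deactivate all users with $A(R,j)>k/2$.
>
> Record the final $R$ as a group with cap $0$.
>
> *Estimation.* For each group $G$ and each power of two $k$ with $r\le k\le k_G$:
>
> 3. Let $J$ be all users with $k/2<A(G,j)\le k$. Run $\mathrm{Count}(G,J,k)$.
> 4. For $b=b_k,2b_k,\dots,2^Lb_k$, let $I=\{i\in G:b\le\hat c_i<2b\}$. If $I\neq\emptyset$, run Algorithm 2 on the block $I\times J$ of $A$ with $B=\Gamma=\sqrt{5k}$. Users outside $J$ contribute the zero vector.
>
> On each block, $\hat M$ is the output of Algorithm 2 truncated to $[0,1]$. Elsewhere $\hat M=0$.

**Theorem 4.1 (Privacy guarantee of Algorithm 3).** Algorithm 3 is an $(\epsilon,\delta)$-DP billboard algorithm.

**Theorem 4.2 (Utility guarantee of Algorithm 3).** For every $M\in[0,1]^{m\times n}$ of rank at most $r$,
$$\mathbb E\|\hat M-M\|_1=\tilde O\big(S(M)+H(M)+m+n\big).$$
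For $M$ of any rank, the bound holds with the additional term $\sqrt{r\zeta\|M\|_1}$, where $\zeta$ is the $\ell_1$ distance from $M$ to the matrices of rank at most $r$ in $[0,1]^{m\times n}$.

The term $m+n$ is at most $S(M)$ once every item and user has at least one expected interaction. For the converse, think of a matrix $W$ as baseline exposure and of a low-rank matrix $X$ as taste.

**Theorem 4.3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $W\in[0,1]^{m\times n}$ and $\delta\le1/(24n)$. For every $(\epsilon,\delta)$-jointly DP algorithm, even one that knows $W$, there is $X\in[0,1]^{m\times n}$ of rank at most $r$ such that, for $M=W\circ X$,
$$\mathbb E\|\hat M-M\|_1\ge c\,\big(S(W)+H(W)\big).$$

Let $\mathcal R(W)$ be the minimax value of the expected loss (1), over jointly DP algorithms and over matrices $M$ of rank at most $r$ with $0\le M\le W$ entrywise.

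**Corollary 4.4 (Minimax rate).** Let $\delta\le1/(24n)$. Let $W\in[0,1]^{m\times n}$ have rank $r_0\le r$, and row and column sums at least $1$. Then
$$\frac{c}{2r_0}\big(S(W)+H(W)\big)\ \le\ \mathcal R(W)\ \le\ \tilde O\big(S(W)+H(W)\big).$$
Algorithm 3 attains the upper bound without knowing $W$.

The case $r_0=1$ is an arbitrary popularity profile multiplied by an arbitrary activity profile. One algorithm is therefore nearly optimal for all such profiles at once. We spell out two special cases.

**Bounded activity.** Let $1\le k\le m\le nk$, and consider all rank-$r$ matrices with column sums at most $k$. Concavity of $\phi$ gives $S(M)\le m\phi(nk/m)+n\phi(k)$. Since $N_M(J,b)\le\min\{k|J|,mb\}$, we also have $H(M)\le\min\{nk,rm\sqrt k/\epsilon\}$. Both are equalities for the constant matrix $W=k/m$. Dividing by $nk$ gives the rate in the abstract.

**Item skew.** The next statement treats the profile studied by Krichene et al. (2023).

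**Proposition 4.5.** If $W_{ij}=n_i/n$ with $1\le n_i\le n$, then
$$H(W)=\tilde\Theta\Big(\min_{\mathcal T\subseteq[m]}\Big\{\sum_{i\in\mathcal T}n_i+\frac{r}{\epsilon\sqrt n}\Big(\sum_{i\notin\mathcal T}n_i^{1/3}\Big)^{3/2}\Big\}\Big).$$

The first term is the cost of giving up on the items in $\mathcal T$. The second is the minimum of $\sum_{i\notin\mathcal T}r/\omega_i$ under the budget constraint $\sum_{i\notin\mathcal T}\frac{n_i}{n}\omega_i^2\le\epsilon^2$, attained at $\omega_i\propto n_i^{-1/3}$. So for implicit feedback the budget exponent is $1/3$, between the exponents $1/4$ and $1/2$ that Krichene et al. derive for convex tasks. By Theorem 4.3, no jointly private method improves on this value by more than logarithmic factors, whether or not it uses weights.

## 5 Conclusion

We determined, up to logarithmic factors, the cost of user-level privacy for low-rank implicit feedback under arbitrary popularity and activity profiles. A polynomial-time billboard algorithm attains it while keeping the graph and its degrees private.

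The results are theoretical. The logarithmic factors are large, and each direction requires solving a convex program over matrices. The bounds also differ by a factor $r_0$ for envelopes $W$ of high rank. Closing that gap, and deciding whether private alternating minimization reaches the same rate, remain open.

## Appendix A: Proofs

The concentration, symmetrization and contraction inequalities used below are in Boucheron et al. (2013).

### A.1 Lemma 3.1 (Stability)

Let $K,K'$ be positive definite, with eigenpairs $(\alpha_p,u_p)$ and $(\beta_q,v_q)$. From $\log x\le x-1$ at $x=\sqrt{\alpha/\beta}$ we get $\beta\log(\beta/\alpha)-\beta+\alpha\ge(\sqrt\beta-\sqrt\alpha)^2$. The Bregman divergence of $\operatorname{tr}(K\log K)$ therefore satisfies the known inequality
$$\operatorname{tr}(K'\log K'-K'\log K-K'+K)=\sum_{p,q}\langle u_p,v_q\rangle^2\Big(\beta_q\log\frac{\beta_q}{\alpha_p}-\beta_q+\alpha_p\Big)\ge\|K'^{1/2}-K^{1/2}\|_F^2.$$
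The first term of (2) is concave. If $K_*$ is the exact maximizer, first-order optimality gives
$$\Psi(K_*)-\Psi(K)\ge\gamma\|K^{1/2}-K_*^{1/2}\|_F^2\qquad\text{for all }K\in\mathcal K. \tag{4}$$

Let $K_*'$ be the maximizer after one vector $x$ is replaced by $x'$, and let $\eta=\|K_*^{1/2}-K_*'^{1/2}\|_F$. Add (4) for the two inputs. All common terms cancel, leaving
$$2\gamma\eta^2\le\|K_*^{1/2}x\|-\|K_*'^{1/2}x\|+\|K_*'^{1/2}x'\|-\|K_*^{1/2}x'\|\le2\eta.$$
So $\eta\le1/\gamma$. By (4), the square root of each approximate maximizer is within $1/\gamma$ of that of the exact one. ∎

### A.2 Theorems 3.2 and 3.3 (Guarantees of Algorithm 1)

*Privacy.* Fix neighboring inputs, and put $V=K^{1/2}-K'^{1/2}$ and $\lambda=\log(4/\delta_0)$. The function $z\mapsto\|Vz\|$ has mean and Lipschitz constant at most $\|V\|_F\le3/\gamma$. By Gaussian concentration, except with probability $\delta_0/4$,
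$$\|Vz\|\le\frac3\gamma\big(1+\sqrt{2\lambda}\big)\le\frac{6\sqrt{2\lambda}}{\gamma}=\frac{\epsilon_0}{\sqrt{2\lambda d}}.$$
For each such $z$, adding $z'/\sqrt d$ is an $(\epsilon_0,\delta_0/2)$ Gaussian mechanism. Averaging over $z$ proves Theorem 3.2.

*Utility.* Let $f(K)=\sum_j(x_j^\top Kx_j)^{1/2}$. If the unit vector $v$ attains $\nu(X)$, then $vv^\top+I/d\in\mathcal K$ and $f(vv^\top+I/d)\ge\nu(X)$. The function $\operatorname{tr}(K\log K)$ varies by at most $2\log d$ on $\mathcal K$. Hence the computed $K$ has $f(K)\ge\nu(X)-2\gamma\log d-1$.

Let $Y=\sum_j|\langle x_j,g\rangle|$, and recall that $g\sim\mathcal N(0,K+I/d)$. Then $\mathbb EY\ge\sqrt{2/\pi}\,f(K)$, and Minkowski's inequality gives $\mathbb EY^2\le\frac\pi2(\mathbb EY)^2$. By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability at least $1/(2\pi)$. Since $\mathbb E\|g\|^2=3$, we have $\|g\|>8$ with probability at most $3/64$. So with probability at least $1/(2\pi)-3/64>1/10$,
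$$Y\ge f(K)/\sqrt{2\pi}\ge\|g\|f(K)/21.\qquad∎$$

### A.3 Theorems 3.4 and 3.6 (Guarantees of Algorithm 2)

*Privacy.* Given the transcript so far, $x_j$ depends only on $a_j$. Since $U$ only grows, $\|x_j\|\le1$ throughout each phase. Theorem 3.4 follows by composing $QT$ calls.

*Utility.* We use the following fact twice. If the columns of $Y$ lie in a subspace of dimension $p$, then
$$\sum_j\|Y_j\|\le\sqrt{\pi p/2}\ \nu(Y). \tag{5}$$
Indeed, for a standard Gaussian $z$ in that subspace, $\sqrt{2/\pi}\sum_j\|Y_j\|=\mathbb E\sum_j|\langle Y_j,z\rangle|\le\nu(Y)\sqrt p$.

Put $\nu=\nu(E)$ and $\kappa=B(2\gamma\log d+1)=\tilde O(B\sqrt{rd}/\epsilon)$. Fix a phase and its weights, and define
$$F(v)=\sum_jw_j|\langle P_j,v\rangle|,\qquad\sigma(U)=\max_{v\perp U,\ \|v\|\le1}F(v).$$
Within the phase, $\sigma$ is nonincreasing. At its start, $w_j\|\Pi_U^\perp P_j\|\le2B$ for all $j$, so $\sigma\le2nB$.

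**One step.** Call a step successful if the event of Theorem 3.3 occurs. For unit $v\perp U$, the quantity $B\sum_j|\langle x_j,v\rangle|$ is within $\nu$ of $F(v)$. In particular $B\nu(X)\ge\sigma-\nu$.

Suppose $\sigma\ge44(\nu+\kappa)$ and the step is successful. Let $v=\Pi_U^\perp g/\|\Pi_U^\perp g\|$ be the new basis vector. Since every $x_j$ is orthogonal to $U$,
$$F(v)\ge\frac{\sigma-\nu-\kappa}{21}-\nu\ge\frac{\sigma}{42}. \tag{6}$$

**Halving.** Consider consecutive steps that start at $U_0$ and include more than $84^2r$ successes. Put $\sigma_0=\sigma(U_0)$. We claim that they end with $\sigma\le\max\{\sigma_0/2,44(\nu+\kappa)\}$.

Otherwise, by (6), the successes give orthonormal vectors $v_t\perp U_0$ with $F(v_t)\ge\sigma_0/84$. Let $\mathcal V$ be the span of the vectors $\Pi_{U_0}^\perp P_j$, so that $\dim\mathcal V\le r$ and $\mathcal V\perp U_0$. For $v\perp U_0$,
$$F(v)=F(\Pi_{\mathcal V}v)\le\sigma_0\|\Pi_{\mathcal V}v\|.$$
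Thus $\|\Pi_{\mathcal V}v_t\|^2\ge84^{-2}$ for each $t$. This contradicts $\sum_t\|\Pi_{\mathcal V}v_t\|^2\le r$.

**One phase.** Take $C_0=20(84^2+1)$. The number of successes dominates a binomial variable with parameters $T$ and $1/10$. It is therefore at least $T/20$, except with probability $e^{-T/80}\le1/n$. This allows $\lceil\log_2(2n)\rceil$ halvings, and as $\kappa\ge B$, the phase ends with $\sigma\le44(\nu+\kappa)$.

Let $d_j^h=\|\Pi_U^\perp P_j\|$ after phase $h$, and let $w_j^h$ be the weight used in that phase. By (5),
$$\sum_jw_j^hd_j^h\le44\sqrt{\pi r/2}\,(\nu+\kappa). \tag{7}$$

**All phases.** Fix $j$. Since $d_j^0+B\le2^QB$, some phase $h$ has $d_j^h+B\ge(d_j^{h-1}+B)/2$. We also have $w_j^h\ge B/(d_j^{h-1}+B)$. For that phase,
$$w_j^hd_j^h\ge\frac{Bd_j^h}{2(d_j^h+B)}\ge\frac18\min\{d_j^Q,2B\}.$$
Summing (7) over phases gives $\sum_j\min\{d_j^Q,2B\}=O(Q\sqrt r(\nu+\kappa))$.

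For the final subspace $U$,
$$\hat P_j-P_j=\Pi_UE_j+\big[\mathrm{clip}(\Pi_U^\perp E_j,B)-\mathrm{clip}(\Pi_U^\perp a_j,B)\big].$$
Clipping is nonexpansive, so the bracket has norm at most $\min\{d_j^Q,2B\}$. By (5), $\sum_j\|\Pi_UE_j\|\le\sqrt{\pi QT/2}\,\nu$. Finally, the total error never exceeds $2nB$, so the failure events add at most $2QB$ to its expectation. ∎

### A.4 Corollary 3.7 (Topic models)

Average $q$ with the uniform distribution, so that $q_i\ge1/(2m)$ and $\frac1n\sum_jp_j\le4q$. Let $D=\operatorname{diag}(q)^{-1/2}$. Let $a_j$ be $D$ times the empirical distribution of user $j$, and let $P_j=Dp_j$.

Each $a_j$ averages $k$ independent vectors of norm at most $\Gamma=\sqrt{2m}$, so $\mathbb E\|E_j\|^2\le2m/k$. By the bounded differences inequality, all $\|E_j\|$ are at most some fixed $B=\Theta(\sqrt{m\log(2nk)/k})$, except with probability $1/k$.

For a unit vector $v$, $\sum_j\mathbb E\langle E_j,v\rangle^2\le4n/k$. Symmetrization and contraction, with independent random signs $t_j$, give
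$$\mathbb E\,\nu(E)\le\sup_{\|v\|\le1}\sum_j\mathbb E|\langle E_j,v\rangle|+2\,\mathbb E\Big\|\sum_jt_jE_j\Big\|\le\frac{2n}{\sqrt k}+2\sqrt{\frac{2mn}{k}}.$$
Run Algorithm 2, and let $\hat p_j$ be a distribution closest in $\ell_1$ to $D^{-1}\hat P_j$. By Cauchy–Schwarz, $\|\hat p_j-p_j\|_1\le2\|\hat P_j-P_j\|$. Theorem 3.6 now gives the bound, and the exceptional event adds at most $2/k$. ∎

### A.5 Theorem 4.1 (Privacy guarantee of Algorithm 3)

A user's active status and her membership in each $J$ depend only on her own data and the earlier transcript. Given that transcript, each call to Count has sensitivity at most $\sqrt{2k}$, and the input to Algorithm 2 changes in at most one vector. So every call is $(\epsilon',\delta')$-DP.

There are at most $12L(L+1)$ groups with positive cap, hence at most $N_0$ calls, and composition applies. Each user can compute her column of $\hat M$ from the transcript and her own data. ∎

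### A.6 Theorem 4.2 (Utility guarantee of Algorithm 3)

We condition on two events, each of which fails with probability at most $1/(mn)$. The loss is at most $mn$, so their failure adds at most $2$ to its expectation.

The first event is that every noisy count is within $\tau\sqrt k/2\le b_k/2$ of the true count $c_i$. It implies
$$\hat c_i\ge b_k\ \Rightarrow\ \tfrac12\hat c_i\le c_i\le\tfrac32\hat c_i,\qquad\qquad\hat c_i<b_k\ \Rightarrow\ c_i\le\tfrac32b_k. \tag{8}$$

The second event is that, for all $I,J$ and all signs $u\in\{\pm1\}^I$ and $t\in\{\pm1\}^J$,
$$\Big|\sum_{i\in I,j\in J}u_it_j(A_{ij}-M_{ij})\Big|\le\sqrt{M(I,J)\,\Delta_{IJ}}+\Delta_{IJ},\qquad\Delta_{IJ}=C_1L(|I|+|J|). \tag{9}$$
By Bernstein's inequality, one choice of $(I,J,u,t)$ fails with probability at most $2e^{-\Delta_{IJ}/2}$. There are at most $(2m+2n)^p$ choices with $|I|+|J|=p$, so a large absolute constant $C_1$ suffices. Taking all signs positive gives
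$$M(I,J)\le2A(I,J)+3\Delta_{IJ},\qquad A(I,J)\le2M(I,J)+3\Delta_{IJ}. \tag{10}$$
These bounds hold for all rectangles, so they apply to those the algorithm selects from the data.

**Lemma A.1 (Budget allocation).** Every group with positive cap satisfies $|G|\,b_{k_G}\le63\,\epsilon\tau H(A)$. Moreover, the number of edges $(i,j)$ such that $A(G,j)>k_G$ for the group $G$ containing $i$ is at most $32(L+1)\,\epsilon\tau H(A)$.

*Proof.* Consider a round at level $k$. If $J$ is empty, then so is $G$. Otherwise let $\chi=A(R,J)>k|J|/2$.

Suppose some $I'\subseteq R$ has $A(I',J)\ge\chi/6$, and $c_i\le b$ on $I'$ for some $b\ge b_k$. Then $N_A(J,b)\ge\chi/6\ge k|J|/12$. Substituting in (3) and using $\epsilon\tau\ge1$ gives
$$\chi\,b_k/b\le21\,\epsilon\tau H(A). \tag{11}$$

If $G\ne\emptyset$, let $i^*$ be its last item and take $I'=(R\setminus G)\cup\{i^*\}$. Both $G$ and $I'\cap D$ hold at least half the noisy count of $D$. By (8), each holds at least a sixth of $A(D,J)$. As $I'$ also contains $R\setminus D$, inequality (11) applies with $b=\frac32\hat c_{i^*}$. Together with $|G|\hat c_{i^*}/2\le\chi$, this proves the first claim.

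During level $k$, every active user has $A(R,j)\le k$. So $J$ only shrinks and $\chi$ does not increase. If $A(R\setminus D,J)\ge\chi/2$ in some round, then (11) with $b=\frac32b_k$ gives $\chi\le32\,\epsilon\tau H(A)$. In any other round, $A(G,J)\ge\chi/12$, so $\chi$ shrinks by a factor $11/12$. After $12L$ rounds of the second kind, $\chi<1$ and hence $\chi=0$.

In either case, the users deactivated at level $k$ have at most $32\,\epsilon\tau H(A)$ edges into $R$ at that moment. If $A(G,j)>k_G$, then $j$ was deactivated before $G$ was recorded, so her edges into $G$ are among those counted. Summing over the $L+1$ levels proves the second claim. ∎

**Lemma A.2 (Noise on a block).** Suppose $A(i,J)\le b$ for $i\in I$ and $A(I,j)\le k$ for $j\in J$. Let $\Delta=2(\Delta_{IJ}+\zeta)$. Then there is a matrix $P$ of rank at most $r$ such that, with all matrices restricted to $I\times J$,
$$\|P-M\|_1\le13\Delta,\qquad\max\{\|P_j\|,\|A_j-P_j\|\}\le\sqrt{5k},\qquad\nu(A-P)=O\big(\sqrt{b\Delta L}\big).$$

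*Proof.* Let $M'\in[0,1]^{m\times n}$ have rank at most $r$ and $\|M-M'\|_1=\zeta$. On every sub-rectangle of $I\times J$, (9) holds with $M'$ and $\Delta$ in place of $M$ and $\Delta_{IJ}$, because $\sqrt{\zeta\Delta_{IJ}}+\Delta_{IJ}+\zeta\le\Delta$. Hence so does (10).

Let $I_0=\{i\in I:M'(i,J)>4b\}$. Then $A(I_0,J)\le M'(I_0,J)/4$, so (10) gives $M'(I_0,J)\le6\Delta$ and $A(I_0,J)\le\frac32\Delta$. The same bounds hold for $J_0=\{j\in J:M'(I,j)>4k\}$.

Let $P$ be $M'$ with the rows in $I_0$ and the columns in $J_0$ set to zero. The first claim follows. The second holds because $\|P_j\|^2\le4k$, $\|A_j\|^2\le k$, and both vectors are nonnegative.

For the third, fix signs $t$ and split $A-P$ into two parts. The part on the zeroed rows and columns is nonnegative, with total mass at most $3\Delta$ and row sums at most $b$. Its product with $t$ has squared norm at most $3b\Delta$.

Let $y$ be the product of the other part with $t$. Then $|y_i|\le5b$. By (9), the $p$ largest values $|y_i|$ sum to at most $\sqrt{4bp\Delta}+\Delta$. So the $p$-th largest is at most
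$$2\sqrt{b\Delta/p}+\min\{5b,\Delta/p\}\le5\sqrt{b\Delta/p}.$$
Therefore $\|y\|^2\le25b\Delta(1+\log m)$. ∎

*Proof of Theorem 4.2.*

**On the blocks.** Consider a block $I\times J$ of a group $G$, with parameters $k$ and $b$. By (8), its row sums lie in $[b/2,3b]$, and its column sums are at most $k$. Apply Lemma A.2 with $3b$, then Theorem 3.6 with $d=|I|$, and use $\|x\|_1\le\sqrt{|I|}\,\|x\|$. The expected loss on the block is
$$\tilde O\Big(m+n+\zeta+\sqrt{rb|I|\,(|I|+|J|+\zeta)}+\frac{r\sqrt k\,|I|}{\epsilon}\Big).$$
We bound the terms in turn.

- Items of $I$ have degree at least $b/2$, and $b\ge r$. So $|I|\sqrt{rb}\le2S(A)$.
- Users of $J$ have degree at least $k/2$, and $k\ge r$. As $b|I|\le2k|J|$, we get $\sqrt{rb|I||J|}\le|J|\sqrt{2rk}\le3S(A)$.
- We have $\sqrt{rb|I|\zeta}\le\sqrt{2r\zeta|\Omega|}$.
- By Lemma A.1, $r\sqrt k|I|/\epsilon\le|G|b_{k_G}=\tilde O(H(A))$.

There are $\tilde O(1)$ blocks.

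**Off the blocks.** Here $\hat M=0$. The remaining pairs are covered by $\tilde O(1)$ rectangles of three kinds.

- $G\times\{j:A(G,j)>k_G\}$ contains $\tilde O(H(A))$ edges, by Lemma A.1.
- $G\times\{j:A(G,j)<r\}$ contains at most $S(A)$ edges, since $\min\{x,r\}\le\phi(x)$.
- $\{i\in G:\hat c_i<b_k\}\times J$, from step 3, contains at most $\frac32|G|b_k=\tilde O(H(A))$ edges.

By (10), their total mass under $M$ is $\tilde O(S(A)+H(A)+m+n)$.

**From $A$ to $M$.** Let $\Delta_0=C_1L(m+n)$. We have $N_A(J,b)=\min_I\{A(I,J)+b(m-|I|)\}$, and likewise for $M$. So (10) gives $N_A\le2N_M+3\Delta_0$. For each $(J,b)$, either $N_A\le4N_M$ or $N_A\le6\Delta_0$. Hence $H(A)\le8H(M)+6\Delta_0$.

By Jensen's inequality, $\mathbb ES(A)\le S(M)$ and $\mathbb E\sqrt{|\Omega|}\le\sqrt{\|M\|_1}$. Finally $\zeta\le\|M\|_1$, so $\zeta\le\sqrt{r\zeta\|M\|_1}$. ∎

### A.7 Theorem 4.3 and Corollary 4.4 (Lower bound and minimax rate)

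In this section $n_i$ and $k_j$ are the row and column sums of $W$. Pairs with $W_{ij}=0$ are ignored.

**The prior.** Fix a set of users $J$ and a map $h:J\to[r]$. A *cell* is a set $c=\{i\}\times h^{-1}(g)$ with $g\in[r]$. Write $W_c$ for its mass under $W$, and $c(i,j)$ for the cell containing $(i,j)$.

Given $\mu_c\in(0,\frac12]$, draw independent $\theta_c$ uniformly from $[-\mu_c,\mu_c]$. Set $X_{ij}=(1+\theta_{c(i,j)})/4$ for $j\in J$, and $X_{ij}=0$ otherwise. Then $X$ has at most $r$ distinct nonzero columns. For $j\in J$ we have $W_{ij}/8\le M_{ij}\le3W_{ij}/8$.

For $(i,j)\in c$, let $\hat\theta_{ij}$ be $4\hat M_{ij}/W_{ij}-1$ truncated to $[-\mu_c,\mu_c]$. Define
$$Z_c=\sum_{(i,j)\in c}W_{ij}\hat\theta_{ij}/\mu_c\in[-W_c,W_c],\qquad V=\sum_c\mu_cW_c.$$
Since $|\hat\theta_{ij}-\theta_c|\ge\theta_c(\theta_c-\hat\theta_{ij})/\mu_c$ and $\mathbb E\theta_c^2=\mu_c^2/3$,
$$4\,\mathbb E\|\hat M-M\|_1\ge\frac V3-\sum_c\mathbb E[\theta_cZ_c]. \tag{12}$$

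The score of $A_{ij}$ with respect to $\theta_{c(i,j)}$ is
$$\xi_{ij}=\frac{W_{ij}}4\cdot\frac{A_{ij}-M_{ij}}{M_{ij}(1-M_{ij})}.$$
Given $\theta$, the scores are independent and centered, with $|\xi_{ij}|\le2$, $\mathbb E|\xi_{ij}|=W_{ij}/2$ and $\mathbb E\xi_{ij}^2\le W_{ij}$. Let $\rho_c=(\mu_c^2-\theta_c^2)/2\in[0,\mu_c^2/2]$. Integration by parts in $\theta_c$ gives
$$\mathbb E[\theta_cZ_c]=\mathbb E\Big[\rho_cZ_c\sum_{(i,j)\in c}\xi_{ij}\Big]. \tag{13}$$

**Choosing $h$.** Let weights $y_j\in[0,1]$ have total $y$, and let $h$ be uniformly random. By Markov's inequality, the class of any given user has weight at most $2y/r+1$ with probability at least $1/2$. So in expectation, classes of weight at most $2y/r+1$ carry at least $y/2$. We call this the *spreading bound*.

**The statistical term.** Take $J=[n]$ and $\mu_c=\frac12\min\{1,W_c^{-1/2}\}$. By (13) and Cauchy–Schwarz, $\mathbb E[\theta_cZ_c]\le\frac12\mu_c^2W_c^{3/2}\le\mu_cW_c/4$. Then (12) gives
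$$\mathbb E\|\hat M-M\|_1\ge\frac1{96}\sum_c\min\{W_c,\sqrt{W_c}\}.$$
By the spreading bound, the cells of item $i$ contribute to this sum at least $n_i/(2\sqrt{2n_i/r+1})\ge\phi(n_i)/4$ on average over $h$. Some $h$ therefore gives a lower bound of order $\sum_i\phi(n_i)$. This argument does not use privacy, so exchanging items and users gives a lower bound of order $\sum_j\phi(k_j)$.

**The privacy term.** Fix $J$ and $b$, and let $N=N_W(J,b)>0$. If $b<r$, then $N\le\sum_i\phi(n_i)$, which is already covered. So assume $b\ge r$, and put $\beta=3b/r\ge2b/r+1$.

For each item $i$, scale the weights $(W_{ij})_{j\in J}$ down to total $\min\{W(i,J),b\}$ and apply the spreading bound. This yields an $h$ with
$$F:=\sum_c\min\{W_c,\beta\}\ge N/2.$$
Take $\mu_c=\mu\min\{1,\beta/W_c\}$, for a value $\mu\le\frac12$ chosen below. Then $V=\mu F$.

For $(i,j)\in c$, let $Z_c^{-j}$ be $Z_c$ without user $j$'s term. In (13), replace $Z_c\xi_{ij}$ by $Z_c^{-j}\xi_{ij}$. The total change is at most
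$$\sum_c\sum_{(i,j)\in c}\tfrac12\mu_c^2W_{ij}\,\mathbb E|\xi_{ij}|\le V/8.$$
Therefore
$$\sum_c\mathbb E[\theta_cZ_c]\le\frac V8+\sum_{j\in J}\mathbb EY_j,\qquad Y_j=\sum_i\rho_{c(i,j)}Z_{c(i,j)}^{-j}\,\xi_{ij}.$$
The variable $Y_j$ uses only the outputs of users other than $j$, and $|Y_j|\le\sum_c\mu_c^2W_c\le V/2$.

Define $Y_j'$ with the same scores, but with the algorithm run after column $j$ of $A$ has been independently resampled. Given $\theta$, those outputs are independent of user $j$'s scores. Hence
$$\mathbb EY_j'=0,\qquad\mathbb EY_j'^2\le\frac14\sum_i\mu_{c(i,j)}^4W_{c(i,j)}^2W_{ij}.$$
Condition on $\theta$ and on both data sets, and integrate the joint DP inequality over the tails of the positive and negative parts. This gives
$$\mathbb E(Y_j)_+\le e^\epsilon\,\mathbb E(Y_j')_++\delta V/2,\qquad\mathbb E(Y_j)_-\ge e^{-\epsilon}\,\mathbb E(Y_j')_--\delta V/2.$$
Since $e^\epsilon-1\le2\epsilon$, we obtain $\mathbb EY_j\le2\epsilon(\mathbb EY_j'^2)^{1/2}+\delta V$.

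Now $\mu_c^4W_c^3\le\mu^4\beta^2\min\{W_c,\beta\}$. Summing over $j$ and applying Cauchy–Schwarz,
$$\sum_{j\in J}\mathbb EY_j\le\epsilon\mu^2\beta\sqrt{|J|F}+\delta nV.$$
As $\delta n\le1/24$, inequality (12) becomes
$$4\,\mathbb E\|\hat M-M\|_1\ge\frac{\mu F}6-\epsilon\mu^2\beta\sqrt{|J|F}.$$
Choose $\mu=\min\{\frac12,\sqrt{F/|J|}/(12\epsilon\beta)\}$. The right side is then at least
$$\frac{\mu F}{12}\ge\frac N{24}\min\Big\{\frac12,\ \frac{r}{36\,\epsilon b}\sqrt{\frac{N}{2|J|}}\Big\}.$$
This is at least a constant multiple of the expression in (3).

Each of the three bounds holds on average over a prior, hence for some $X$. Taking the largest proves Theorem 4.3.

For Corollary 4.4, the upper bound follows from Theorem 4.2, the monotonicity of $S$ and $H$, and $m+n\le S(W)$. For the lower bound, apply Theorem 4.3 with rank $\lfloor r/r_0\rfloor\ge r/(2r_0)$. Then $\operatorname{rank}(W\circ X)\le r$, and $S$ and $H$ decrease by at most a factor $2r_0$. ∎

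### A.8 Proposition 4.5 (Item skew)

Let $N(b)=\sum_i\min\{n_i,b\}$. For $|J|=\lambda n$ and cap $\lambda b$, the expression in (3) equals
$$\min\Big\{\lambda N(b),\ \frac{rN(b)^{3/2}}{\epsilon b\sqrt n}\Big\},$$
so we may take $\lambda=1$. Write $u(I)=\frac r{\epsilon\sqrt n}\big(\sum_{i\in I}n_i^{1/3}\big)^{3/2}$.

For any $\mathcal T$, we have $N(b)\le\sum_{i\in\mathcal T}n_i+b^{2/3}\sum_{i\notin\mathcal T}n_i^{1/3}$. One of the two terms is at least $N(b)/2$, which gives
$$H(W)\le2\sum_{i\in\mathcal T}n_i+3u([m]\setminus\mathcal T).$$

Conversely, let $I_p=\{i:2^p\le n_i<2^{p+1}\}$. Taking $b=2^{p+1}$ shows that $H(W)\ge\min\{\sum_{i\in I_p}n_i,\ u(I_p)/2\}$. Put $I_p$ in $\mathcal T$ when the first term is the smaller one. There are at most $L$ nonempty sets $I_p$, so
$$\sum_{i\in\mathcal T}n_i+u([m]\setminus\mathcal T)\le(L+2L^{3/2})\,H(W).\qquad∎$$
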